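# Separating Predictive Coding from MDL: The Shortest Two-Part Code Can Learn the Wrong Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Prada et al. interpret predictive coding (PC) as descent on a two-part codelength and argue that shortening this code yields better generalization than backpropagation (BP). We show that in ReLU networks the shortest code can give nearly the worst possible predictor. For every $\varepsilon>0$ we construct a distribution with binary target vectors on which all global minimizers of the PC objective eventually get at least a $1-\varepsilon$ fraction of the bits wrong. Minimizers of the BP objective, with the same prior, get at most an $\varepsilon$ fraction wrong. The result holds at every depth $L\ge3$ and every sufficient width, and it extends to near-minimizers. Two outputs already suffice for inconsistency. We also find the threshold at which the failure disappears. With $N$ samples, weakening the output clamp by a factor $\gamma$ removes it if $\gamma N^{L-1}\to0$ and leaves it intact if $\gamma N^{L-1}\to\infty$.

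## 1 Introduction

A basic requirement of a training objective is that, with enough data and capacity, its minimizers approach the best predictor. The *minimum description length* (MDL) principle [2] is a standard source of such objectives. It charges a model for its own description and for the description of the data, and it treats a short total as evidence that the model has captured the source.

*Predictive coding* (PC) [3] trains a network by minimizing a sum of local prediction errors over both activities and weights. Prada, Matsumoto, Zekri and Mali [1] read this energy, together with a Gaussian prior, as a two-part code. They state an Occam bound, show that exact layerwise sweeps decrease the codelength, and argue that the sweeps converge to a blockwise optimum. Under further assumptions, they claim a strict advantage over backpropagation (BP). The natural strengthening would replace blockwise optimality by global optimality and conclude that the resulting network predicts well.

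**From Codelength to Prediction: An Open Gap.** Much of the theory of PC identifies limits in which it agrees with BP. Whittington and Bogacz [4] and Millidge et al. [5] obtain the BP gradient as the influence of the target tends to zero. For linear networks, Innocenti et al. show that the equilibrated energy is a rescaled squared loss [6], and that the rescaling disappears at large width under suitable parameterizations [7]. These results keep the data fixed.

Some failures are also known. Oliviers et al. [8] show that, without a prior, PC has no finite equilibrium in a linear generative model. Zach and Estellers [9] find that a related lifted energy biases networks toward linear behavior. More broadly, optimizing over one nuisance variable per sample can destroy consistency [10], and MDL can be inconsistent under misspecification [11]. To our knowledge, no earlier result shows that the regularized PC energy selects a wrong predictor when data and width are unlimited.

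**We show that it can, and that the gap to BP can be arbitrarily close to the largest possible.** The starting idea comes from Jacot [12] and Timor et al. [13]: weight decay in deep ReLU networks favors fits of rank one. In Jacot's analysis, a very deep network threads a curve through a fixed training set. In PC, we find that the curve passes through the values of the *label noise*, already at depth three and with unlimited data. The main work is to prove which point of that curve every near-optimal network predicts.

**Summary of Contributions.**

> ★ **Maximal separation (Theorem 1, Corollary 1).** For every $\varepsilon>0$ there is a distribution with targets in $\{\pm1\}^k$ such that, at every depth $L\ge3$ and for all large $N$, the bit error rates of the global minimizers satisfy
> $$\boxed{\operatorname{err}(\theta^{\rm PC})\ge1-\varepsilon,\qquad \operatorname{err}(\theta^{\rm BP})\le\varepsilon.}$$
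>
> ★ **Sharp clamping threshold (Theorems 1 and 2).** The transition between this failure and consistency occurs at clamping strength
> $$\boxed{\gamma\asymp N^{-(L-1)}.}$$
>
> ★ **Dependence on the architecture (Theorem 2, Corollaries 2 and 3).** For one-hot inputs, failure needs only three layers and two outputs, and neither number can be reduced. With many outputs $k$, the worst limiting ratio of squared risk to Bayes risk lies between $ck^{1/3}$ and $k^{L-1}$.

Thus better optimization of the PC codelength cannot, by itself, provide a guarantee on prediction.

## 2 Background and Motivation

**Minimum Description Length (MDL).** Let $\theta=(W_1,\dots,W_L)$ and $\|\theta\|^2=\sum_l\|W_l\|_F^2$. A Gaussian prior gives the model the codelength $\alpha\|\theta\|^2$, up to a constant. Per sample, this is weight decay with coefficient $\lambda=\alpha/N$.

**Predictive Coding Networks (PCNs).** Let $\sigma(t)=\max(t,0)$ and
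$$f_\theta(x)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x)).$$
Given states $h_0=x,h_1,\dots,h_{L-1}$, the prediction errors are $e_l=h_l-\sigma(W_lh_{l-1})$ for $l<L$ and $e_L=y-W_Lh_{L-1}$. The energy after inference is
$$\mathcal E_\gamma(\theta;x,y)=\min_{h_1,\dots,h_{L-1}}\Big[\frac1\gamma\sum_{l<L}\|e_l\|^2+\|e_L\|^2\Big].$$
Standard PC has $\gamma=1$, and smaller $\gamma$ weakens the output clamp. The same energy appears in the method of auxiliary coordinates [15]. When the output is left free, inference returns the forward pass, so $f_\theta$ is the PCN's own prediction.

Writing $\hat{\mathbb E}$ for the sample average, we study
$$\hat C(\theta)=\hat{\mathbb E}\,\mathcal E_\gamma(\theta;x,y)+\lambda\|\theta\|^2,\qquad \hat C^*=\min_\theta\hat C(\theta).$$
The minimum exists by continuity and coercivity. The general theorems of [1] concern an abstract loss, and the worked examples in its Appendices B and C identify the two-part code with the energy plus the prior. That is the case $\gamma=1$, $\lambda=\alpha/N$. We set $\mathcal E_0=\|y-f_\theta(x)\|^2$, so that $\gamma=0$ is the BP objective with the same prior.

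**Motivation.** Large weights can amplify a tiny first-layer error into an output change of order one. PC can therefore store each sample's label noise in $e_1$ and use the later layers as a decoder. Its prediction is the decoding of zero. An optimal linear decoder maps zero to the mean target. A ReLU decoder can save weight by tracing one bent curve through the possible targets, and the center of that curve may be a rare outlier.

## 3 Theoretical Foundation: Inconsistency via Codelength Bounds

Throughout, inputs are standard basis vectors of $\mathbb R^n$, targets are bounded vectors in $\mathbb R^k$, and samples are i.i.d. The distribution and the depth are fixed as $N\to\infty$. The widths, $\lambda>0$ and $\gamma\in[0,1]$ may depend on $N$. Limit statements hold almost surely.

**Definition 1 (Risk and Normalized Codelength).** Let $R(\theta)=\mathbb E\|y-f_\theta(x)\|^2$, let $\hat R$ be its empirical version, and let $R^*=\mathbb E\|y-\mathbb E[y\mid x]\|^2$. For $\gamma>0$, put
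$$\nu=\Big(\frac{\lambda^{L-1}}{\gamma}\Big)^{1/L},\qquad \Phi(\theta)=\Big(\frac{\hat C(\theta)}{L\nu}\Big)^L.$$

The regime $\nu\to0$ contains standard PC. In this regime $\lambda\to0$ and $\lambda/\nu=(\gamma\lambda)^{1/L}\to0$.

For given states, let $o_l$ be the output of a forward pass started from $h_l$, with $o_0=f_\theta(x)$ and $o_L=y$. Since $\sigma$ is 1-Lipschitz,
$$\|o_l-o_{l-1}\|\le\|e_l\|\prod_{j>l}\|W_j\|_F.\tag{1}$$

The first lemma extracts a shallow decoder from any network with a short code.

**Lemma 1 (From Networks to Decoders).** *Let $L\ge3$ and $\nu\to0$, and suppose $\Phi(\theta_N)$ is bounded. For each $N$ there are matrices $V,B$ of Frobenius norm at most one, a vector $p_x$ for each input, and a vector $w$ for each sample, such that*
$$f_{\theta_N}(x)=V\sigma(p_x),\qquad \hat{\mathbb E}\|w\|^2\le\Phi(\theta_N),\qquad \hat{\mathbb E}\|y-V\sigma(p_x+Bw)\|^2\to0.$$

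*Proof.*

(i) **The decoder.** Use optimal states for each sample. Let $\tilde h$ and $h^x$ be the states at layer $L-2$ of the forward passes started from $h_1$ and from $x$. With the convention $0/0=0$, define
$$V=\frac{W_L}{\|W_L\|_F},\qquad B=\frac{W_{L-1}}{\|W_{L-1}\|_F},$$
$$p_x=\|W_L\|_FW_{L-1}h^x,\qquad w=\|W_L\|_F\|W_{L-1}\|_F(\tilde h-h^x).$$
Homogeneity gives $o_0=V\sigma(p_x)$ and $o_1=V\sigma(p_x+Bw)$.

(ii) **Size of the codes.** We have $\|w\|\le\|e_1\|\prod_{l\ge2}\|W_l\|_F$. The $L$ numbers $\gamma^{-1}\hat{\mathbb E}\|e_1\|^2$ and $\lambda\|W_l\|_F^2$, for $2\le l\le L$, sum to at most $\hat C$. The AM–GM inequality gives
$$\hat{\mathbb E}\|w\|^2\le\gamma\lambda^{1-L}(\hat C/L)^L=\Phi(\theta_N).$$

(iii) **Later errors vanish.** Since $\hat C=O(\nu)$, inequality (1) gives, for $2\le l<L$,
$$\hat{\mathbb E}\|o_l-o_{l-1}\|^2\le\gamma\hat C\,(\hat C/\lambda)^{L-l}=O\big((\lambda/\nu)^{l-1}\big)\to0.$$
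Also $\hat{\mathbb E}\|o_L-o_{L-1}\|^2\le\hat C\to0$. Hence $\hat{\mathbb E}\|y-o_1\|^2\to0$. ∎

For the converse direction we use the familiar balancing of weights across ReLU layers [14].

**Definition 2 (Channel).** A *channel* with $J$ units consists of a real random variable $w$ with $|w|\le Z$, jointly distributed with the sample, and maps
$$D_x(w)=\sum_{j=1}^Ja_j\,\sigma(\varsigma_jw+\beta_{j,x}),\qquad a_j\in\mathbb R^k\setminus\{0\},\quad\varsigma_j\in\{\pm1\}.$$
Its *cost* is $T^2\,\mathbb Ew^2$, where $T=\sum_j\|a_j\|$. It is *linear* if $D_x(w)=a\,\sigma(w+Z)=a(w+Z)$.

**Lemma 2 (From Channels to Networks).** *Let $L\ge3$ and $\nu\to0$. Suppose $y$ is a function of $x$ plus the sum of the outputs of finitely many channels, with costs $\Phi_i$ and $J_i$ units. If every hidden width is at least $n+\sum_iJ_i$, then*
$$\limsup_{N\to\infty}\frac{\hat C^*}{L\nu}\le\sum_i\Phi_i^{1/L}.$$
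*For linear channels this also holds when $L=2$.*

*Proof.*

(i) **Copying the input.** Use $n$ units in each hidden layer to copy $x$, with identity weights and zero error. They can supply any bounded input-dependent biases and output offsets at a cost $O(\lambda)=o(\nu)$.

(ii) **Amplifying a code.** For a channel of cost $\Phi_i$, fix $\bar\Phi>\Phi_i$ and let $s=(\bar\Phi/(\gamma\lambda))^{1/(2L)}\to\infty$. Place one unit in each of layers $1,\dots,L-2$, joined by weights $s$. Give the first unit the constant preactivation $Ts^{1-L}Z$. Assign the unit in layer $l$ the nonnegative state $Ts^{l-L}(w+Z)$. The only nonzero error is $Ts^{1-L}w$, in layer one.

(iii) **Decoding.** Let $\pi_j=(\|a_j\|/T)^{1/2}$, so that $\sum_j\pi_j^2=1$. In layer $L-1$, give unit $j$ the incoming weight $\varsigma_js\pi_j$, the bias $\pi_jTs^{-1}(\beta_{j,x}-\varsigma_jZ)$, and the outgoing weight $s\pi_ja_j/\|a_j\|$. With zero error, these units output $D_x(w)$. If $L=2$ and the channel is linear, connect the first-layer unit directly to the output with weight $sa/\|a\|$.

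(iv) **Total cost.** For large $N$ we have $T^2\hat{\mathbb E}w^2\le\bar\Phi$, so the channel contributes
$$\frac{T^2\hat{\mathbb E}w^2}{\gamma s^{2L-2}}+(L-1)\lambda s^2+O(\lambda)\le L\nu\bar\Phi^{1/L}+o(\nu).$$
Place the channels on disjoint units, so that these contributions add and the output error is zero. Finally let each $\bar\Phi$ decrease to $\Phi_i$. ∎

### 3.1 From Short Codes to Rigid Decoders

We now define distributions for which Lemmas 1 and 2 nearly match. The usual targets carry symmetric noise, and a rare outlier is displaced in an orthogonal direction.

**Definition 3 (Outlier Distribution).** Let $\zeta\ge2$ be a power of two, $\eta\in(0,\tfrac12)$ and $\kappa>0$. The input $x$ is uniform. Choose noise vectors $u_x\in\mathbb R^k$ of one of two types.

- **Type I.** The number $n$ is arbitrary, and all $u_x$ equal one vector of norm $\zeta$.
- **Type II.** We have $n=\zeta^3$, and the $u_x$ are orthogonal with norm $1/(2\sqrt\zeta)$.

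Let $U$ be their span, $\Pi$ the orthogonal projection onto $U^\perp$, and $q\in U^\perp$ a unit vector. Fix arbitrary centers $c_x\in\mathbb R^k$ and signs $b_x\in\{\pm1\}$. Given $x$, the target is
$$y=\begin{cases}c_x\pm\kappa u_x&\text{with probability }(1-\eta)/2\text{ each},\\ y_x^*:=c_x+\kappa b_xq&\text{with probability }\eta.\end{cases}$$

The next lemma is the core of the argument. It says that an efficient decoder, of any dimensions, can barely distinguish the outlier's code from zero.

**Lemma 3 (Rigidity).** *For each $\tau\in(0,1)$ there is $K_\tau\ge100/\tau$ with the following property. Let $(u_x)$ be of either type, with $\eta\zeta\ge K_\tau$. Suppose $\|V\|_F,\|B\|_F\le1$ and the vectors $p_x,w_x^+,w_x^-,w_x^*$ satisfy*
$$\Big\|\tfrac12V\big[\sigma(p_x+Bw_x^+)-\sigma(p_x+Bw_x^-)\big]-u_x\Big\|\le\zeta^{-2}\quad\text{for every }x,\tag{2}$$
$$\mathbb E_x\Big[\tfrac12\|w_x^+\|^2+\tfrac12\|w_x^-\|^2+\eta\|w_x^*\|^2\Big]\le\zeta^2+11\zeta.\tag{3}$$
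*Then, for at least a $1-\tau$ fraction of the inputs,*
$$\big\|\Pi V[\sigma(p_x+Bw_x^*)-\sigma(p_x)]\big\|\le\tau/2.$$

*Proof.* We suppress the subscript $x$. Expectations are over $x$, and implicit constants depend only on $\tau$. Since $\zeta\ge K_\tau$, we may assume that $\zeta$ is large in terms of $\tau$. Put
$$A=(I-\Pi)V,\quad A'=\Pi V,\quad\omega=\frac{w^+-w^-}2,\quad\bar w=\frac{w^++w^-}2,\quad d=B\omega.$$
Then $\|A\|_F^2+\|A'\|_F^2\le1$. Write
$$\sigma(p+Bw^+)-\sigma(p+Bw^-)=2\Lambda d,$$
where $\Lambda$ is the diagonal matrix of secant slopes $\Lambda_j\in[0,1]$, with $\Lambda_j=0$ if $d_j=0$. By (2),
$$\|A\Lambda d-u\|\le\zeta^{-2},\qquad\|A'\Lambda d\|\le\zeta^{-2}.\tag{4}$$
Let $S=\Lambda$ for Type I and $S=2\Lambda-I$ for Type II. In both cases
$$|S_j|\le1,\qquad 1-S_j^2\ge\mu_j:=\min(\Lambda_j,1-\Lambda_j).$$

(i) **The noise uses almost the whole budget.** We claim that
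$$\|A\|_F\,(\mathbb E\|Sd\|^2)^{1/2}\ge\zeta-4.\tag{5}$$
For Type I this follows directly from (4).

For Type II let $g=\sqrt n\,u/\|u\|$. Then $u=\frac{\zeta}{2n}g$, and $\mathbb E\,gg^\top$ is the projection onto $U$. For a fixed matrix $M$ with range in $U$ and any vectors $z=z_x$, Cauchy–Schwarz gives
$$\mathbb E\langle g,Mz\rangle\le\|M\|_F(\mathbb E\|z\|^2)^{1/2}.\tag{6}$$
View $AB$ as a map into $U$, completing its left singular vectors to a basis of $U$ if necessary. Let $P$ project onto the subspace of $U$ orthogonal to the leading $\zeta^2$ of them. The singular values of $AB$ sum to at most $\|A\|_F\|B\|_F\le1$. Each one after the first $\zeta^2$ is therefore at most $\zeta^{-2}$, and so $\|PAB\|_F\le1/\zeta$.

Now $2A\Lambda d=AB\omega+ASd$. Take the inner product with $Pg$, average, and use (4) and (6):
$$\zeta-1=\frac\zeta n\operatorname{tr}P=\mathbb E\langle Pg,2u\rangle\le\frac{(\mathbb E\|\omega\|^2)^{1/2}}\zeta+\|A\|_F(\mathbb E\|Sd\|^2)^{1/2}+\frac{2\sqrt n}{\zeta^2}.$$
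The first term on the right is at most 2 by (3), and the last is at most 1. This proves (5).

(ii) **Consequences of near-equality.** By (5), (3) and the parallelogram law,
$$\begin{aligned}(\zeta-4)^2&\le\|A\|_F^2\,\mathbb E\|Sd\|^2\le\mathbb E\|Sd\|^2\le\mathbb E\|d\|^2\le\|B\|_{\rm op}^2\,\mathbb E\|\omega\|^2\\&\le\mathbb E\|\omega\|^2\le\mathbb E\big[\|\omega\|^2+\|\bar w\|^2+\eta\|w^*\|^2\big]\le\zeta^2+11\zeta.\end{aligned}$$
The gaps in this chain sum to at most $19\zeta$, and each term is at least $\zeta^2/2$. Hence
$$\|A'\|_F^2\le\frac{38}\zeta,\qquad\|B\|_F^2-\|B\|_{\rm op}^2\le\frac{38}\zeta,\tag{7}$$
$$\mathbb E\Big[\sum_j\mu_jd_j^2+\|\bar w\|^2+\eta\|w^*\|^2\Big]\le19\zeta.$$

(iii) **Typical inputs.** For at least a $1-\tau$ fraction of the inputs,
$$\sum_j\mu_jd_j^2+\|\bar w\|^2+\eta\|w^*\|^2=O(\zeta),\qquad\|\omega\|=O(\zeta),\qquad\|d\|=\Omega(\zeta).\tag{8}$$
The first two bounds follow from Markov's inequality, each with failure probability $\tau/3$. For Type I the third follows from (4). For Type II, (4) gives
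$$\|A^\top g\|\,\|d\|\ge\langle g,A\Lambda d\rangle\ge\zeta/2-1.$$
Since $\mathbb E\|A^\top g\|^2\le1$, a third use of Markov's inequality suffices. From now on fix an input satisfying (8).

(iv) **The outlier's code acts almost along $d$.** Let $v$ be a leading right singular vector of $B$. By (7), the restriction of $B$ to $v^\perp$ has norm $O(\zeta^{-1/2})$. Thus $\|d\|\le|\langle v,\omega\rangle|+O(\sqrt\zeta)$, and so $|\langle v,\omega\rangle|=\Omega(\zeta)$.

Put $t=\langle v,w^*\rangle/\langle v,\omega\rangle$. The vector $w^*-t\omega$ is orthogonal to $v$ and has norm $O(\|w^*\|)=O(\sqrt{\zeta/\eta})$. Therefore
$$|t|=O\big((\eta\zeta)^{-1/2}\big),\qquad\|Bw^*-td\|=O(\eta^{-1/2}).\tag{9}$$
For large $K_\tau$ we have $|t|\le1/4$.

(v) **Slopes near zero agree with the secant slopes.** For every unit $j$ we claim
$$\big|\sigma(p_j+td_j)-\sigma(p_j)-t\Lambda_jd_j\big|^2\le t^2\big(4\mu_jd_j^2+16(B\bar w)_j^2\big).\tag{10}$$
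The left side is always at most $t^2d_j^2$. This settles the cases $\mu_j\ge1/4$ and $|(B\bar w)_j|\ge|d_j|/4$.

In the remaining case let $m_j=p_j+(B\bar w)_j$. The slope $\Lambda_j$ is the fraction of the interval $[m_j-|d_j|,\,m_j+|d_j|]$ that lies above zero. So $\mu_j<1/4$ forces $|m_j|>|d_j|/2$. Both $p_j$ and $p_j+td_j$ lie within $|d_j|/2$ of $m_j$, and therefore share its sign. The left side of (10) then equals $t^2\mu_j^2d_j^2$, which proves the claim.

(vi) **Conclusion.** Summing (10) over $j$ and using (8) and (9) gives
$$\|\sigma(p+Bw^*)-\sigma(p)-t\Lambda d\|\le\|Bw^*-td\|+O(|t|\sqrt\zeta)=O(\eta^{-1/2}).$$
Apply $A'$ and use (4) and (7):
$$\|A'[\sigma(p+Bw^*)-\sigma(p)]\|\le|t|\zeta^{-2}+O(\zeta^{-1/2}\eta^{-1/2})=O\big((\eta\zeta)^{-1/2}\big).$$
This is at most $\tau/2$ once $K_\tau$ is large enough. ∎

### 3.2 Every Near-Optimal Code Predicts the Outlier

We allow small perturbations of the targets, so the result does not depend on their being exactly discrete.

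**Theorem 1 (Outlier Prediction).** *Let $\tau\in(0,1)$ and $L\ge3$. Assume:*

- *(A1) The samples are i.i.d. from an outlier distribution with $\eta\zeta\ge K_\tau$. Each target may be perturbed by a random vector $\xi$, of arbitrary conditional law, with $\|\xi\|\le\kappa\rho$ and $\rho=(kL\zeta)^{-L}$.*
- *(A2) Every hidden width is at least $n+3k+2$.*
- *(A3) $\gamma/\lambda^{L-1}\to\infty$.*

*Then almost surely, for all large $N$, every $\theta$ with*
$$\hat C(\theta)\le\Big(1+\frac1{L\zeta}\Big)\hat C^*\tag{11}$$
*satisfies $\|\Pi(f_\theta(x)-y_x^*)\|\le\tau\kappa$ for at least a $1-\tau$ fraction of the inputs.*

*Proof.* Work on the probability-one event on which the finitely many empirical frequencies and moments used below converge. It suffices to treat an arbitrary sequence $\theta_N$ satisfying (11). We write the proof for $\kappa=1$. In general, all channel costs are multiplied by $\kappa^2$, and one divides $p_x$ and $w$ by $\kappa$ before applying Lemma 3.

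(i) **One channel for all three targets.** Give the targets $c_x\pm u_x$ the codes $w=\pm\zeta$, and give the outlier the code $w=0$. We first build units with $\sum_j\|a_j\|=1$ that output $(w+\zeta)u_x/\zeta$ for $|w|\le\zeta$.

For Type I, use the single unit $(u_x/\zeta)\,\sigma(w+\zeta)$.

For Type II, take a Hadamard matrix $H$ of order $n$, which exists because $n$ is a power of two. The vectors $v_j=n^{-1/2}\sum_xH_{xj}u_x/\|u_x\|$ are orthonormal and satisfy
$$u_x=\frac\zeta{2n}\sum_jH_{xj}v_j.$$
Use the $2n$ units $\pm\frac{v_j}{2n}\sigma(w+\beta)$. Set $\beta=\zeta$ when the sign equals $H_{xj}$, and $\beta=-\zeta$ otherwise.

For either type, add the four units $\pm\frac q\zeta\,\sigma(\pm w+\beta)$. Set $\beta=0$ for the two with coefficient $-b_xq/\zeta$, and $\beta=-\zeta$ for the others. With the offset $c_x+b_xq-u_x$, the total output is
$$c_x+\frac w\zeta u_x+\Big(1-\frac{|w|}\zeta\Big)b_xq.$$
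This decodes all three targets. The channel has $T=1+4/\zeta$ and cost $\Phi_0=(1-\eta)(\zeta+4)^2\ge1$. It has at most $2k+2$ units, since $\dim U\le k-1$.

(ii) **The codelength bound.** Encode the coordinates of $\xi$ by $k$ linear channels, each of cost at most $\rho^2$. Since $k\rho^{2/L}\le1/(L\zeta)$, Lemma 2 and (11) give
$$\limsup\Phi(\theta_N)\le\Big(1+\frac1{L\zeta}\Big)^{2L}\Phi_0\le(1-\eta)\zeta^2e^{10/\zeta}<(1-\eta)(\zeta^2+11\zeta).\tag{12}$$
The last step uses $\zeta\ge100$.

(iii) **Representative codes.** Apply Lemma 1 to $\theta_N$. Discard the samples with $\|y-V\sigma(p_x+Bw)\|>\rho$, which form a vanishing fraction. Divide the rest into $3n$ groups by input and unperturbed target. In each group choose a code of least norm, and call the chosen codes $w_x^+,w_x^-,w_x^*$.

The group frequencies converge to their positive probabilities. Hence the bound $\hat{\mathbb E}\|w\|^2\le\Phi(\theta_N)$ and the strict inequality in (12) imply (3) for large $N$. Each chosen code decodes to within $2\rho\le\zeta^{-2}$ of its unperturbed target, so (2) holds as well.

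(iv) **Rigidity.** We have $f_{\theta_N}(x)=V\sigma(p_x)$ and $\|V\sigma(p_x+Bw_x^*)-y_x^*\|\le2\rho\le\tau/2$. Lemma 3 completes the proof. ∎

**Implication.** Global minimizers are blockwise optima in the sense of [1, Corollary 1]. Moreover, a sweep that does not increase $\hat C$ can never leave the set (11). A monotone optimizer that gets this close to the optimum predicts the outlier from then on.

**Remark 1 (Errors Before the Activation).** Another common energy [4] has states $z_l$ and errors $z_l-W_l\sigma(z_{l-1})$. Theorem 1 holds for it as well. Setting $h_l=\sigma(z_l)$ shows that this energy is at least $\mathcal E_\gamma$. The construction in Lemma 2 has the same cost under both conventions, because its first-layer states and preactivations are nonnegative. Near-minimizers of either objective therefore satisfy (12), which is all that steps (iii) and (iv) use.

### 3.3 Matching Guarantees for Weak Clamping and Small Architectures

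The next theorem shows that the exponent in (A3) is exact, and that Theorem 1 needs both a second output and a third layer.

**Theorem 2 (Limits of the Failure).** *Consider any distribution with one-hot inputs and bounded targets. Let every hidden width be at least $n+k$, let $\lambda\to0$, and suppose $\hat C(\theta_N)\le(1+o(1))\hat C^*$.*

- *(a) If $\gamma/\lambda^{L-1}\to0$, and in particular for BP, then $R(\theta_N)\to R^*$.*
- *(b) If $\gamma/\lambda^{L-1}\to\infty$ and $L\ge3$, then $\limsup R(\theta_N)\le k^{L-1}R^*$.*
- *(c) If $\gamma/\lambda^{L-1}\to\infty$ and $L=2$, then $R(\theta_N)\to R^*$.*

The proof is in Appendix A.

## 4 Concrete Instances: Predictive Coding Learns the Wrong Labels

In this section $L\ge3$, the widths satisfy (A2), and $\lambda=\alpha/N$ for a fixed $\alpha>0$. Let $\theta^{\rm PC}_N$ be any global minimizer of $\hat C$ with $\gamma N^{L-1}\to\infty$, for example with $\gamma=1$. Let $\theta^{\rm BP}_N$ be any global minimizer with $\gamma=0$. The lower bounds also hold for every network satisfying (11).

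### 4.1 Binary Targets

For targets in $\{\pm1\}^k$, define the bit error rate
$$\operatorname{err}(\theta)=\frac1k\sum_{j=1}^k\Pr\big(y_jf_\theta(x)_j\le0\big).$$

**Corollary 1 (Maximal Separation).** *For every $\varepsilon\in(0,1)$ there is a distribution with binary targets, independent of $L$, such that almost surely, for all large $N$,*
$$\operatorname{err}(\theta_N^{\rm PC})\ge1-\varepsilon,\qquad\operatorname{err}(\theta_N^{\rm BP})\le\varepsilon.$$

*Proof.*

(i) **The distribution.** Let $\tau=\eta=\varepsilon/4$, and let $\zeta\ge K_\tau/\eta$ be a power of two. Put $n=\zeta^3$, $r=2n\zeta-n/2$ and $k=2n+r$. Let $H_x$ be the rows of a Hadamard matrix of order $n$, and fix any signs $b_x$. The two usual targets are
$$(H_x,\,-H_x,\,b_x\mathbf 1_r)\qquad\text{and}\qquad(-H_x,\,H_x,\,b_x\mathbf 1_r),$$
and the outlier is $-b_x\mathbf 1_k$. This is a Type II distribution with $\kappa^2=8n\zeta\le4k$ and
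$$c_x=(0,0,b_x\mathbf 1_r),\qquad\kappa u_x=(H_x,-H_x,0),\qquad\kappa q=-(\mathbf 1_n,\mathbf 1_n,2\cdot\mathbf 1_r).$$
The first $2n$ bits form at most a $1/\zeta\le\varepsilon/4$ fraction of all bits.

(ii) **PC.** The last $r$ coordinate vectors lie in $U^\perp$. On an input covered by Theorem 1, all but at most $\tau^2\kappa^2\le4\tau^2k$ of the last $r$ outputs therefore have sign $-b_x$. These outputs are wrong on both usual targets. Hence
$$\operatorname{err}(\theta_N^{\rm PC})\ge(1-\tau)(1-\eta)(1-1/\zeta-4\tau^2)\ge1-\varepsilon.$$

(iii) **BP.** By Theorem 2(a), the prediction converges to $\mathbb E[y\mid x]$, whose last $r$ coordinates equal $(1-2\eta)b_x$. The error rate is eventually at most $\eta+1/\zeta\le\varepsilon$. ∎

**Interpretation.** For standard PC, Lemma 2 gives $\hat C(\theta_N^{\rm PC})=O(N^{-1+1/L})$. The codelength per sample tends to zero while almost every bit is predicted incorrectly. This is compatible with bounds on the *expected energy*. It rules out reading the Occam bound of [1], evaluated at the PC codelength, as a bound on prediction error.

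### 4.2 Two Outputs

**Corollary 2 (One Auxiliary Output Reverses a Classifier).** *Fix $n$, any labeling $b_x\in\{\pm1\}$, and any noise rate $\eta\in(0,\frac12)$. Let $x$ be uniform. Let the target be $(\pm2\zeta,b_x)$ with probability $(1-\eta)/2$ each, and $(0,-b_x)$ otherwise. If $\zeta$ is a sufficiently large power of two, then the second output of $\theta_N^{\rm PC}$ eventually has sign $-b_x$ on every input. If the first target coordinate is deleted, the output eventually has sign $b_x$ on every input.*

*Proof.* This is a Type I distribution with $\kappa=2$, $c_x=(0,b_x)$ and $q=(0,-1)$. Apply Theorem 1 with $\tau<\min(1/n,1/2)$. After the deletion, Theorem 2(b) with $k=1$ shows that the output converges to $(1-2\eta)b_x$. ∎

### 4.3 The Price in Squared Risk

**Corollary 3 (Polynomial Loss in the Number of Outputs).** *There is an absolute constant $c>0$ such that, for every sufficiently large $k$, some distribution with $k$ outputs and $R^*>0$ has*
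$$\liminf_{N\to\infty}R(\theta_N^{\rm PC})\ge c\,k^{1/3}R^*.$$

*Proof.* Let $\zeta$ be the largest power of two with $\zeta^3<k$, so that $\zeta\ge k^{1/3}/2$. Take Type II with $\kappa=1$, $\tau=1/4$ and $\eta=K_{1/4}/\zeta$. Then
$$R^*=(1-\eta)\Big(\eta+\frac1{4\zeta}\Big)\le\frac{K_{1/4}+1}\zeta.$$
Theorem 1 gives $R(\theta_N^{\rm PC})\ge(1-\eta)(1-\tau)^3\ge1/5$ for large $N$. ∎

Together with Theorem 2(b), this shows that the worst limiting ratio $R/R^*$ is $k^{\Theta(1)}$ at each fixed depth $L\ge3$.

## 5 Discussion and Conclusion

The two-part PC objective rewards a network for reaching every observed target from a small hidden error. With several outputs and at least three layers, this can conflict completely with predicting the target when the hidden error is zero. In our examples the regression function is representable, and the same architecture and prior learn it under the squared loss. The failure therefore comes from the energy.

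These examples limit how far the results of [1] can be extended. Replacing blockwise optimality by global optimality gives no guarantee on prediction. An advantage over BP, claimed there under smoothness and blockwise strong convexity, cannot hold in general for the minimizers of ReLU PCNs. The usual remedy of weak clamping works, but in the worst case the clamp must weaken as fast as $N^{-(L-1)}$.

**Limitations and Future Work.** Our theorems concern minimizers and near-minimizers under exact inference. We do not prove that a particular training algorithm reaches them. The statements are asymptotic, and for standard PC our construction needs $N^{1/L}$ to exceed constants that depend on the distribution. The proof uses the kink of the ReLU, and the binary targets are multi-label vectors, so we make no claim about smooth activations or one-hot targets. The critical window $\gamma\asymp\lambda^{L-1}$ and the exact exponent between $k^{1/3}$ and $k^{L-1}$ remain open.

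## Appendix A: Proof of Theorem 2

There are finitely many inputs. If $\hat R(\theta_N)$ is bounded, then the predictions on inputs of positive probability are bounded, and the law of large numbers gives $R(\theta_N)-\hat R(\theta_N)\to0$. Since $R\ge R^*$, it suffices in each case to bound $\limsup\hat R(\theta_N)$.

(a) **Weak clamping.** A network that copies $x$ and outputs $\mathbb E[y\mid x]$ shows that $\hat C(\theta_N)\le R^*+o(1)$. Hence $\|W_l\|_F^2=O(1/\lambda)$ for every $l$. For $\gamma>0$, sum (1) over $l$ and apply Cauchy–Schwarz:
$$\hat R(\theta_N)\le\Big(1+\gamma\sum_{l<L}\prod_{j>l}\|W_j\|_F^2\Big)\hat C(\theta_N)=\big(1+O(\gamma/\lambda^{L-1})\big)\hat C(\theta_N).$$
For $\gamma=0$ the same inequality is immediate. Thus $\limsup\hat R(\theta_N)\le R^*$.

For the other two parts, let $\Sigma=\mathbb E\operatorname{Cov}(y\mid x)$ have eigenvalues $\chi_1\ge\dots\ge\chi_k$, which sum to $R^*$. Encode $y-\mathbb E[y\mid x]$ by one linear channel along each eigenvector. Lemma 2 gives
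$$\limsup\frac{\hat C(\theta_N)}{L\nu}\le\sum_i\chi_i^{1/L}.\tag{13}$$

(b) **Depth at least three.** In Lemma 1 we have $\|V\sigma(p_x+Bw)-f_{\theta_N}(x)\|\le\|w\|$. Combining this with (13) and Jensen's inequality,
$$\limsup\hat R(\theta_N)\le\limsup\Phi(\theta_N)\le\Big(\sum_i\chi_i^{1/L}\Big)^L\le k^{L-1}R^*.$$

(c) **Depth two.** Let $\delta=y-f_{\theta_N}(x)$, $M=\hat{\mathbb E}\,\delta\delta^\top$ and $Q=I+\gamma W_2W_2^\top$. Inference is a quadratic problem in $e_1$, with value $\delta^\top Q^{-1}\delta$, as in the linear formula of [6]. Since $\nu^2=\lambda/\gamma$,
$$\hat C(\theta_N)\ge\operatorname{tr}(Q^{-1}M)+\nu^2(\operatorname{tr}Q-k)\ge2\nu\operatorname{tr}M^{1/2}-k\nu^2.$$
The second inequality is the expansion of $\|Q^{-1/2}M^{1/2}-\nu Q^{1/2}\|_F^2\ge0$. By (13),
$$\limsup\operatorname{tr}M^{1/2}\le\sum_i\sqrt{\chi_i}.$$
On the other hand, $M$ dominates the empirical within-input covariance of $y$ in the positive semidefinite order, and that covariance converges to $\Sigma$. The $i$-th eigenvalue of $M$ therefore has lower limit at least $\chi_i$. Together these facts force it to converge to $\chi_i$ for every $i$. Hence $\hat R(\theta_N)=\operatorname{tr}M\to R^*$. ∎
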